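# Towards Optimal Draft Sampling in Multi-Draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-draft speculative decoding (MDSD) accelerates large language models by proposing several candidates for the next token and verifying them in one target pass. Its acceptance rate depends on how the drafts are sampled and on how they are verified. For a fixed sampler the optimal rate is known, but this leaves open how much a better sampler could gain. This paper bounds that gain. We compare a method that uses $m$ drafts with any rival that uses $n$ drafts and whose drafts cannot be mixed into the draft model to lower its cross-entropy. Sampling with replacement, verified optimally, trails such a rival by at most $n\,m^m/(m+1)^{m+1}\approx n/(em)$. This bound is exact, and no sampler that sees only the draft distribution improves on it. We also find the worst-case gap of other standard methods, with sharp leading constants. To come within $\varepsilon$ of the rival, conditional Poisson sampling needs $e$ times as many drafts, recursive rejection sampling needs order $n/\varepsilon^2$, and greedy drafting can fail with any number. Finally, training the draft model for quantiles of the target reduces the requirement to $n\ln(1/\varepsilon)$, and improving on this is NP-hard.

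## 1 Introduction

Speculative decoding [1, 2] reduces the latency of a large target model without changing its output distribution. A small draft model proposes tokens, and the target model accepts or corrects them. In MDSD [3, 4], several drafts compete for the same position, and the step succeeds if the output is one of them.

An MDSD method consists of a draft sampler and a verifier. Hu et al. [5] expressed the best acceptance rate of a given sampler as a subset selection problem. They used it to compare sampling with replacement, conditional Poisson sampling (CPS) and a new greedy sampler, and suggested that better samplers could raise the rate further. Later work has improved the verifier for independent drafts [6, 7].

The upper bound of [5] changes whenever the sampler does. This leaves two questions:

(1) Is there a computable upper bound that holds for all samplers at once, including those not yet designed?

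(2) How many drafts does each existing method need in order to match the best method with $n$ drafts?

Some restriction on the competitor is necessary, since drafts taken from the target itself are always accepted. We only exclude competitors that win by predicting the target better in cross-entropy. Our contributions are:

- We bound the acceptance rate of every such competitor by a fractional knapsack problem, solved by one sort. For arbitrary competitors the bound has a measurable correction term.
- We compute the exact minimax gap to the best competitor for all $m\ge n$. Sampling with replacement and successive sampling both attain it.
- We find the worst-case gaps of CPS, the greedy sampler, recursive rejection sampling (RRS), K-SEQ and QuotaAccept. The three verifiers have three different rates.
- We show that a different training objective reduces the dependence on $1/\varepsilon$ from linear to logarithmic, and we prove a matching hardness result.

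## 2 Preliminaries

### 2.1 Multi-Draft Speculative Decoding

Let $\Sigma$ be a finite vocabulary, $p$ the target distribution and $q$ the draft model's distribution. For a function $b$ on $\Sigma$, write $b(B)=\sum_{i\in B}b(i)$. A sampler draws a tuple of drafts from a joint distribution $p_{\rm draft}$. A verifier then outputs a token with distribution $p$, and it accepts if this token is among the drafts. By the subset selection formula of [5], the largest acceptance rate of any verifier is

$$\alpha^*(p,p_{\rm draft})=\min_{B\subseteq\Sigma}\Big[p(\Sigma\setminus B)+\Pr(\text{some draft lies in }B)\Big].\tag{1}$$

We consider the four samplers of [5], each with $m$ drafts.

- **With replacement:** $m$ independent draws from $q$.
- **Successive sampling (SS):** the first $m$ distinct tokens in a stream of independent draws from $q$.
- **CPS:** $m$ independent draws from $q$, conditioned to be distinct.
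- **Greedy:** the set $\mathrm{Top}$ of the $m-1$ likeliest tokens under $q$, and one draw from the renormalized remainder $q^{\neg}$. Its optimal rate is $p(\mathrm{Top})+\sum_i\min(p(i),q^\neg(i))$ [5].

If $q$ has fewer than $m$ tokens in its support, the last three samplers draft all of them.

### 2.2 Rivals and Regret

An *instance* is a random context with finitely many values, together with distributions $p$ and $q$ for each context. We assume $q(i)>0$ whenever $p(i)>0$. The symbol $\mathbb E$ averages over contexts.

An *$n$-draft rival* chooses a distribution $p_{\rm rival}$ on $\Sigma^n$ in each context and is verified optimally. Its *marginal* $d$ is the distribution of a uniformly chosen one of its $n$ drafts.

**Definition 1 (Fair rival).** The cross-entropy gain of a rival is

$$\Gamma=\max_{0\le t\le1}\ \mathbb E\sum_i p(i)\ln\frac{(1-t)q(i)+t\,d(i)}{q(i)}\ \ge 0.$$

The rival is *fair* if $\Gamma=0$. By concavity in $t$, this is equivalent to $\mathbb E\sum_i p(i)d(i)/q(i)\le1$.

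If $q$ minimizes cross-entropy over a convex class of draft models, every rival whose marginal lies in that class is fair. In particular, suppose $q$ is *calibrated*, meaning $q=\mathbb E[p\mid Z]$ where $Z$ is the information available to the draft model. Then every rival that depends only on $Z$ is fair, whatever its training loss and whatever the dependence among its drafts.

**Definition 2 (Regret).** The regret of an $m$-draft method with acceptance rate $\alpha$ is the supremum of $\mathbb E\,\alpha^*(p,p_{\rm rival})-\mathbb E\,\alpha$ over all instances and all fair $n$-draft rivals.

We assume $m\ge n$. The verifiers are described in Appendix A, related work is in Appendix B, and proofs are in Appendix C.

## 3 An Upper Bound for All Samplers

### 3.1 Knapsack Formulation

Define

$$U_n=\max\Big\{\mathbb E\sum_i b(i)\ :\ 0\le b\le p,\quad \mathbb E\sum_i b(i)\frac{p(i)}{q(i)}\le n\Big\},\tag{2}$$

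where $b$ may depend on the context. Here $b(i)$ plays the role of the probability that token $i$ is output and accepted. Each unit of it costs $p(i)/q(i)$, and the total budget is $n$.

**Theorem 3.** Every $n$-draft rival satisfies $\mathbb E\,\alpha^*(p,p_{\rm rival})\le U_n+\sqrt{\Gamma/2}$.

All upper bounds in Section 4 are proved with $U_n$ in place of the rival's acceptance rate. They therefore hold for arbitrary rivals after adding $\sqrt{\Gamma/2}$.

### 3.2 Efficient Computation

Problem (2) is a fractional knapsack problem, which is solved as follows.

1. Sort the pairs (context, token) with $p(i)>0$ by increasing $p(i)/q(i)$.
2. Set $b(i)=p(i)$ in this order until the budget is spent, taking a fraction of the last pair.
3. Return $\mathbb E\sum_i b(i)$.

This uses the same data as the computation of $\alpha^*$ in [5]. The gain $\Gamma$ of a given rival is a concave maximization in one variable.

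## 4 Regret of Existing Methods

### 4.1 Sampling with Replacement Is Minimax

The next lemma connects (1) and (2).

**Lemma 4.** Let $h:[0,\infty)\to[0,1]$ be concave, with $h(0)=0$ and $h(t)=1$ for $t\ge1$. Suppose the drafts meet each set $B$ with probability at least $h(q(B))$. Put $\kappa=\max_t t(1-h(t))$. Then, for every $0\le b\le p$,

$$\alpha^*(p,p_{\rm draft})\ge\sum_i b(i)-\kappa\sum_i\frac{b(i)^2}{q(i)}.$$

For independent drafts the constant is

$$\kappa_m=\max_{0\le t\le 1}t(1-t)^m=\frac{m^m}{(m+1)^{m+1}},\qquad \frac1{e(m+1)}\le\kappa_m\le\frac1{em}.$$

**Theorem 5.** With optimal verification, sampling with replacement and SS both have regret exactly $n\kappa_m$. Every $m$-draft method whose sampler depends only on $q$ has regret at least $n\kappa_m$, even on calibrated instances.

At equal budgets the regret is $(n/(n+1))^{n+1}$, which increases from $1/4$ to $1/e$.

### 4.2 Conditional Poisson and Greedy Sampling

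**Theorem 6.** With optimal verification:

(a) The regret of CPS lies between $n/(\sqrt m+\sqrt n)^2$ and $n/(\sqrt m+1)^2$.

(b) For $n\ge2$, the regret of the greedy sampler is $1-1/n$ for every $m$.

### 4.3 Verification Algorithms

**Theorem 7.** Fix $n\ge2$.

(a) The regret of QuotaAccept lies between $n\kappa_m$ and $n/(em)$.

(b) The regret of K-SEQ is $(1+o(1))\,n\ln m/(4m)$ as $m\to\infty$.

(c) The regret of RRS, either with replacement or with SS, is $(1+o(1))\sqrt{(n-1)/(2em)}$ as $m\to\infty$.

Part (a) shows that an efficient sequential verifier is within a factor $1+1/m$ of the minimax regret.

### 4.4 Comparison

The table collects these results for fixed $n\ge2$. The last column holds up to a factor $1+o(1)$ as $\varepsilon\to0$.

| Sampler | Verifier | Regret | Drafts for regret $\varepsilon$ |
|---|---|---|---|
| Any function of $q$ | Any | $\ge n\kappa_m$ | $\ge n/(e\varepsilon)$ |
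| With replacement, or SS | Optimal | $=n\kappa_m$ | $n/(e\varepsilon)$ |
| With replacement | QuotaAccept | $\sim n/(em)$ | $n/(e\varepsilon)$ |
| CPS | Optimal | $\sim n/m$ | $n/\varepsilon$ |
| With replacement | K-SEQ | $\sim n\ln m/(4m)$ | $n\ln(1/\varepsilon)/(4\varepsilon)$ |
| With replacement, or SS | RRS | $\sim\sqrt{(n-1)/(2em)}$ | $(n-1)/(2e\varepsilon^2)$ |
| Greedy | Optimal | $=1-1/n$ | no finite number |

Among samplers, this reverses the order usually observed in [5], where greedy beats CPS and CPS beats sampling with replacement. There is no contradiction, because the table concerns worst cases. The worst instance for greedy has a diffuse draft distribution, which agrees with the finding of [5] that its advantage fades at high temperature.

## 5 A Quantile Approach for Training the Draft Model

By Theorem 5, no processing of a cross-entropy-optimal $q$ avoids the rate $n/(em)$. A different training objective does avoid it.

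### 5.1 Draft Construction

Let $\mathcal C$ be any class of draft models, and let $q^\circ\in\mathcal C$ maximize

$$\mathbb E\sum_i\min\big(p(i),\,n\,q(i)\big).\tag{3}$$

If $\mathcal C$ contains all functions of $Z$, the first-order conditions give a level $\lambda=\lambda(Z)$ such that, for every token $i$,

$$\Pr\big(p(i)>nq^\circ(i)\mid Z\big)\le\lambda\le\Pr\big(p(i)\ge nq^\circ(i)\mid Z\big).$$

Thus $nq^\circ(i)$ is a conditional quantile of $p(i)$, whereas cross-entropy training gives its conditional mean.

**Theorem 8.** Draw $m$ independent drafts from $q^\circ$ and verify them optimally. The average acceptance rate is at least $1-(1-1/n)^m$ times that of any $n$-draft rival whose marginal lies in $\mathcal C$. In particular, it trails that rival by at most $e^{-m/n}$.

So $\lceil n\ln(1/\varepsilon)\rceil$ drafts suffice. For the class of context-independent models, the instances in Theorem 5 show that the cross-entropy optimum needs about $n/(e\varepsilon)$.

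### 5.2 Computational Optimality

For that class, maximizing (3) over an explicit list of targets is a linear program. No efficient sampler has a better guarantee, even if it reads the whole list and correlates its drafts arbitrarily.

**Theorem 9.** Fix $C\ge1$ and $\eta>0$. Given $n$ and an explicit finite distribution of targets $p$, it is NP-hard to distinguish the following cases.

- **Yes:** some distribution on $\Sigma^n$, the same for all targets, has $\mathbb E\,\alpha^*\ge1-\eta$.
- **No:** every set of at most $Cn$ tokens meets the support of $p$ with probability at most $1-e^{-C}+\eta$.

Suppose a polynomial-time sampler with at most $Cn$ drafts always came within $e^{-C}-3\eta$ of the best $n$-draft distribution. In the Yes case, its output would exceed the No threshold by $\eta/2$ with probability at least $\eta/2$. This can be checked, so we would have RP = NP.

The case $C=1$ has two further consequences. The guarantee $1/e$ in Theorem 5 is also optimal among efficient samplers that know all the targets. And unless P = NP, the worst-case additive error of $U_n$, which is at most $1/e$, cannot be improved to a smaller constant in polynomial time.

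### 5.3 Connection to Acceptance-Based Training

For $n=1$, objective (3) is the single-draft acceptance rate, which is optimized in [8, 9]. Pan [10] shows in a two-token model that a single sampled chain prefers the median of the target probability. Theorem 8 identifies the corresponding objective for several drafts.

## 6 Conclusion

We bounded the acceptance rate of all draft samplers at once and showed that independent sampling is minimax for a cross-entropy-optimal draft model. In the worst case, the choice of verifier changes the number of drafts quadratically, and the choice of training objective changes it exponentially.

These results concern a single decoding step, and we have not measured $U_n$ or $\Gamma$ on real models. Such measurements, and an extension to draft trees, are natural next steps.

## Appendix A: Existing Verification Algorithms

Write $\Psi(c)=\sum_i\min(p(i),cq(i))$ and $R(c)=1-\Psi(c)=\sum_i(p(i)-cq(i))_+$. The function $\Psi$ is concave, nondecreasing and 1-Lipschitz.

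### A.1 Recursive Rejection Sampling

RRS [4, 11] tests the drafts in order by single-draft speculative sampling. After a rejection, it replaces the current target by the normalized positive part of its difference from the current proposal. Under SS, it also removes the rejected token from the proposal.

**Lemma 10.** Let $c_0=0$ and $c_{k+1}=c_k+R(c_k)$. With replacement, RRS has acceptance rate $\Psi(c_m)$. With SS its rate is at least $\Psi(c_m)$, and the difference tends to zero as $\max_i q(i)\to0$ for fixed $m$.

### A.2 K-SEQ

K-SEQ [3] has acceptance rate $\Psi(\rho)$, where $\rho$ solves $1-(1-\beta)^m=\rho\beta$ with $\beta=\Psi(\rho)/\rho$. Hence $R(\rho)=(1-\beta)^m$, and

$$\rho=\sum_{k=0}^{m-1}R(\rho)^{k/m}.\tag{4}$$

### A.3 QuotaAccept

By Proposition 2 and Theorem 3 of [7], QuotaAccept preserves $p$ and accepts with probability $\Psi(D_1)$. Its thresholds $D_1>\dots>D_m>D_{m+1}=0$ satisfy

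$$D_j-D_{j+1}=R(D_1)+\Psi(D_j).\tag{5}$$

## Appendix B: Related Works

### B.1 Multi-Draft Speculative Decoding

The optimality results in [3, 5, 6, 7, 12] fix the sampler and compare verifiers. To our knowledge, none of the earlier work determines the gap to the best sampler. The closest comparison of draft models is [10], which shows that cross-entropy governs the accepted length of large trees to first order. Calibration appears as a modeling assumption in [15].

### B.2 Approximate Rejection Sampling

For a fixed pair $(p,q)$, the works [13, 14] bound the error of selecting one of $m$ independent proposals. Their bounds include the clipped mass that appears in (3), and Theorem 8 uses an estimate of the same kind. Corollary 1 of [14] implies $1-\alpha^*\le 2\sum_i p(i)^2/(em\,q(i))$. The case $b=p$ of Lemma 4 halves this constant.

### B.3 Competitive Optimality and Hardness

Theorem 5 is modeled on the Cover–Hart bound [16], which compares a sampled label with the Bayes decision. The first-order condition in Definition 1 is the one behind the competitive optimality of log-optimal portfolios [17]. The reweighting in Theorem 3 follows the duality of [18].

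The No case of Theorem 9 follows Feige's argument for maximum coverage [19]. The Yes case needs an additional symmetry, because the output must have distribution exactly $p$.

## Appendix C: Proofs

### Proof of Theorem 3

Let $q_t=(1-t)q+td$ attain the maximum in Definition 1. The directional derivatives at $q_t$ towards $d$ and towards $q$ are nonpositive, so

$$\mathbb E\sum_i \frac{p(i)d(i)}{q_t(i)}\le1,\qquad \mathbb E\sum_i\frac{p(i)q(i)}{q_t(i)}\le1.$$

Set $b=\min(p,nd)\cdot\min(1,q/q_t)$ on the support of $p$, and $b=0$ elsewhere. Then $bp/q\le n\,pd/q_t$, so $b$ is feasible in (2).

Token $i$ is drafted with probability at most $nd(i)$ and output with probability $p(i)$. Therefore

$$\mathbb E\,\alpha^*(p,p_{\rm rival})\le\mathbb E\sum_i\min(p(i),nd(i))\le U_n+\mathbb E\sum_i p(i)\Big(1-\frac{q(i)}{q_t(i)}\Big)_+ .$$

Let $P$ be the joint distribution of the context and a token drawn from $p$. The measure $P'=Pq/q_t$ has mass at most one, and we complete it to a distribution with one extra point. The last expectation above is the total variation distance between $P$ and $P'$. Since $\mathrm{KL}(P\|P')=\Gamma$, Pinsker's inequality finishes the proof. ∎

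### Proof of Lemma 4

Put $\chi=\sum_i b(i)^2/q(i)$. Fix $B$, and let $\mu=b(B)\le1$ and $\sigma=q(B)$. If $\mu>0$, then concavity, the definition of $\kappa$ and Cauchy–Schwarz give

$$h(\sigma)\ge\mu\,h(\sigma/\mu)\ge\mu-\kappa\mu^2/\sigma\ge\mu-\kappa\chi.$$

The resulting inequality is trivial if $\mu=0$. Add $p(\Sigma\setminus B)\ge b(\Sigma)-\mu$ and apply (1). ∎

### Notation for Theorems 5–7

Let $b$ attain the maximum in (2). In each context, put $A=b(\Sigma)\le1$ and $\chi=\sum_i b(i)^2/q(i)$. Then $\mathbb E A=U_n$ and $\mathbb E\chi\le n$.

For a method with acceptance rate $\alpha$, put $g=A-\alpha$. By Theorem 3, an upper bound on $\mathbb Eg$ is an upper bound on the regret. If $\alpha\ge\Psi(c)$, the inequality $(z-c)_+\le z^2/(4c)$ gives

$$g\le\sum_i(b(i)-cq(i))_+\le\frac{\chi}{4c}.\tag{6}$$

Except in Theorem 7(b), the lower-bound instances have a constant $q=\mathbb Ep$ and a rival that ignores the context. They are therefore calibrated, and the rival is fair.

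### Proof of Theorem 5

*Upper bound.* With replacement, Lemma 4 applies with $h(t)=1-(1-t)_+^m$. It also applies to SS, whose drafts contain the first $m$ draws of the stream. Hence $\mathbb Eg\le\kappa_m\mathbb E\chi\le n\kappa_m$.

*Lower bound.* Take $V=(m+1)k$ tokens and disjoint blocks $B_1,\dots,B_n$ of size $k$. The context is a uniform token $x$. If $x\in B_j$, let $p$ be uniform on $B_j$. Otherwise let $p$ be the point mass at $x$. Then $q=\mathbb Ep$ is uniform, wherever the blocks are placed.

The rival draws one uniform token from each block. It accepts with probability at least $n/(m+1)$.

A sampler that depends only on $q$ uses the same draft distribution for all placements. Place the blocks uniformly at random. A given block misses a given set of at most $m$ drafts with probability at least

$$\binom{V-m}{k}\Big/\binom Vk\ \longrightarrow\ \Big(\frac m{m+1}\Big)^m\qquad(k\to\infty).$$

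Acceptance requires a draft in the support of $p$, and the point-mass contexts contribute at most $m/V$. So for some placement the method accepts with probability at most

$$\frac n{m+1}\Big(1-\Big(\frac m{m+1}\Big)^m\Big)+o(1).$$

The gap is at least $n\kappa_m-o(1)$. ∎

### Proof of Theorem 6

**(a)** Let $W_{j,H}$ be the sum of $\prod_{i\in T}q(i)$ over the $j$-element subsets $T$ of $H$. CPS stays inside $H$ with probability $W_{m,H}/W_{m,\Sigma}$. We use the identity

$$mW_{m,H}=\sum_{T\subseteq H,\ |T|=m-1}q(H\setminus T)\prod_{i\in T}q(i).\tag{7}$$

For the upper bound, let $H=\Sigma\setminus B$ and $\sigma=q(B)$. Then $W_{m,\Sigma}\ge W_{m,H}+\sigma W_{m-1,H}$, and (7) gives $mW_{m,H}\le(1-\sigma)W_{m-1,H}$. So CPS misses $B$ with probability at most $(1-\sigma)/(1-\sigma+m\sigma)$. Lemma 4 applies with $h(t)=mt/(1-t+mt)$ on $[0,1]$, and

$$\frac1\kappa=\min_{0<t<1}\Big(\frac1t+\frac m{1-t}\Big)=(1+\sqrt m)^2.$$

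For the lower bound, let $q$ have $n$ heavy tokens of mass $a/n$ and $k$ light tokens of mass $(1-a)/k$. Let $p$ be the point mass at a token drawn from $q$. The rival drafts the heavy tokens and accepts with probability $a$.

Let $H$ be the complement of one heavy token. As $k\to\infty$, (7) gives $mW_{m,H}\ge(1-a-o(1))W_{m-1,H}$. Also $W_{m,\Sigma}=W_{m,H}+(a/n)W_{m-1,H}$. So CPS misses this token with probability at least $(1-a)/(1-a+ma/n)-o(1)$.

Light tokens contribute at most $m/k$ to the acceptance rate. The regret is therefore at least

$$\max_{0<a<1}\frac{a(1-a)}{1-a+ma/n}=\frac n{(\sqrt m+\sqrt n)^2}.$$

**(b)** The greedy rate is at least $\Psi(1)$. With $B=\{b>q\}$, $\mu=b(B)$ and $\sigma=q(B)$, (6) gives $g\le\mu-\sigma$. By Cauchy–Schwarz, $(\mathbb E\mu)^2\le\mathbb E\sigma\cdot\mathbb E\chi\le n\,\mathbb E\sigma$. Since $\mathbb E\mu\le1$ and $n\ge2$,

$$\mathbb Eg\le\mathbb E\mu-(\mathbb E\mu)^2/n\le1-1/n.$$

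For the lower bound, split $nk$ tokens into $n$ equal blocks, and let $p$ be uniform on a uniformly chosen block. A rival with one uniform draft from each block always accepts. The greedy rate is at most $(m-1)/k+k/(nk-m+1)$, which tends to $1/n$. ∎

### Proof of Lemma 10

Suppose the current target is $(p-cq)_+/R(c)$. Let $s$ be the $q$-mass removed from the proposal, so $s=0$ with replacement. Suppose also that all previously rejected tokens satisfy $p(i)\le cq(i)$. These conditions hold initially with $c=0$.

Put $c'=c+R(c)/(1-s)$. The positive part of the current target minus the current proposal is $(p-c'q)_+/R(c)$. So the next draft is rejected with probability $R(c')/R(c)$, and the conditions then hold with $c'$.

The final residual gives no mass to rejected tokens. By telescoping, the rejection rate is an average of $R$ at the final threshold, taken over the possible sequences of rejected drafts.

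With replacement, the final threshold is always $c_m$. The map $c\mapsto c+R(c)$ is nondecreasing and 1-Lipschitz. Under SS, the final threshold therefore lies between $c_m$ and $c_m+m\bar s/(1-\bar s)$, where $\bar s=m\max_iq(i)$ and the upper bound applies when $\bar s<1$. ∎

### Proof of Theorem 7

**(a)** The lower bound follows from Theorem 5. For the upper bound, we show that $g\le\chi/(em)$ in each context.

Let $f(D)=A-\Psi(D)$, and assume $g=f(D_1)>0$. By (5), $1+g-f(D)\le D_j-D_{j+1}$ for $D\in[D_{j+1},D_j]$. Hence

$$m\le\int_0^{D_1}\frac{dD}{1+g-f(D)}.$$

Since $f(D)\le\sum_i(b(i)-Dq(i))_+$, we also have $\int_0^\infty f(D)_+\,dD\le\chi/2$.

The function $f$ is convex and piecewise linear, and it decreases from $A$ to $A-1\le0$. Thus $w=-(f^{-1})'$ is a nonincreasing step function on $(0,A)$. After substituting $y=f(D)$, it suffices to prove

$$g\int_g^A\frac{w(y)}{1+g-y}\,dy\le\frac2e\int_0^Ay\,w(y)\,dy.$$

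Both sides are linear in $w$, so we may take $w$ to be the indicator of $(0,t)$ with $t\le1$. The right side is then $t^2/e$. The left side is zero unless $t>g$.

In that case put $u=1-g/t$. Convexity gives $-\ln(1-tu)\le-t\ln(1-u)$, so the left side is

$$-g\ln(1-tu)\le gt\ln(t/g)\le t^2/e.$$

**(b)** Comparison with an integral gives, for $0<y<1$,

$$\frac{m(1-y)}{\ln(1/y)}\le\sum_{k=0}^{m-1}y^{k/m}\le1+\frac m{\ln(1/y)}.\tag{8}$$

*Upper bound.* Let $\psi(y)=\sum_{k=0}^{m-1}y^{1+k/m}$, which is convex and increasing. Since $g_+\le R(\rho)$, equations (4) and (6) give $\psi(g_+)\le g_+\rho\le\chi/4$. By Jensen's inequality, $\psi(\mathbb Eg_+)\le n/4$. By (8), the regret is at most $\varepsilon$ whenever

$$m\ge\frac{n\ln(1/\varepsilon)}{4\varepsilon(1-\varepsilon)}.\tag{9}$$

*Lower bound.* Fix $\theta\in(0,1)$. For $\varepsilon<\theta/2$, put $\mu=2\varepsilon/\theta$ and $\sigma=\mu^2/(n/\theta-1)\le\mu$. Use three tokens and two contexts.

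- With probability $\theta$, let $p=(1-\mu,\mu,0)$ and $q=(1-\sigma,\sigma,0)$. The rival draws one draft from $p$, and its other drafts are token 3.
- Otherwise, let $p=(1,0,0)$ with $q(1)$ arbitrarily small. The rival drafts only token 3.

The rival accepts with probability $\theta$. It is fair because

$$n\,\mathbb E\sum_i\frac{p(i)d(i)}{q(i)}=\theta\Big(\frac{(1-\mu)^2}{1-\sigma}+\frac{\mu^2}\sigma\Big)\le n.$$

If the regret is at most $\varepsilon$, then $R(\rho)\le\varepsilon/\theta=\mu/2$ in the first context. There $R(\rho)\ge\mu-\rho\sigma$, so $\rho\ge\mu/(2\sigma)=(n-\theta)/(4\varepsilon)$. By (4) and (8),

$$m\ge\Big(\frac{n-\theta}{4\varepsilon}-1\Big)\ln\frac\theta\varepsilon.\tag{10}$$

Take $\varepsilon=c\ln m/(4m)$. For large $m$, (9) holds if $c>n$, and (10) fails if $c<n-\theta$. Letting $\theta\to0$ proves the claim.

**(c)** *Upper bound.* By Lemma 10, it suffices to treat sampling with replacement. Let $B=\{b>c_mq\}$, $\sigma=q(B)$ and $e_k=b(B)-c_k\sigma$.

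By (6), $g\le e_m$. Since $R(c_k)\ge e_k$, we have $e_{k+1}=e_k-\sigma R(c_k)\le(1-\sigma)e_k$. Since $c_1=1\ge A$, Cauchy–Schwarz gives

$$e_1\le\sum_{i\in B}(b(i)-Aq(i))\le\sqrt{\sigma(\chi-A^2)}.$$

Using $\sigma(1-\sigma)^{2m-2}\le1/(2e(m-1))$, we obtain

$$g\le\sqrt{\frac{\chi-A^2}{2e(m-1)}}.\tag{11}$$

Put $\eta=m^{-1/4}$ and split the contexts into two groups.

- If $A\le1-\eta$ and $g>0$, then $R(c_m)>\eta$. So $c_m=\sum_{k<m}R(c_k)\ge m\eta$. By (6), these contexts contribute at most $n/(4m\eta)=O(m^{-3/4})$ to $\mathbb Eg$.
- Let the contexts with $A>1-\eta$ have probability $\theta$. By (11) and Cauchy–Schwarz, they contribute at most $\sqrt{\theta(n-\theta(1-\eta)^2)/(2e(m-1))}$. As $n\ge2$, this is largest at $\theta=1$.

Together these give $\mathbb Eg\le(1+o(1))\sqrt{(n-1)/(2em)}$.

*Lower bound.* Put $\ell=\lceil\sqrt{2m(n-1)}\,\rceil$, $\mu=(n-1)/\ell$ and $\sigma=\mu/\ell$. Take disjoint blocks $B_0,\dots,B_\ell$ of size $k$, and let $\nu_j$ be uniform on $B_j$. The context is a uniform $j\in\{1,\dots,\ell\}$, and

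$$p=(1-\mu)\nu_0+\mu\nu_j,\qquad q=\mathbb Ep=(1-\mu)\nu_0+\sigma\sum_{j'=1}^{\ell}\nu_{j'}.$$

The rival draws one token from $\nu_0$. It also chooses $n-1$ distinct blocks uniformly among $B_1,\dots,B_\ell$ and draws one uniform token from each. It has a draft in $B_j$ with probability $\mu$. Outputting that draft when it exists, and the draft in $B_0$ otherwise, gives distribution $p$. So the rival always accepts.

For $c\ge1$ we have $R(c)=(\mu-c\sigma)_+$. Hence RRS with replacement rejects with probability

$$R(c_m)=(\mu-\sigma)(1-\sigma)^{m-1}=(1+o(1))\sqrt{\frac{n-1}{2em}}.$$

For SS, let $k\to\infty$ and apply Lemma 10. ∎

### Proof of Theorem 8

Let $b=\min(p,nq^\circ)$ and $h(t)=1-(1-t)_+^m$. For a set $B$, put $\mu=b(B)\le1$. Then $q^\circ(B)\ge\mu/n$, so concavity gives $h(q^\circ(B))\ge\mu\,h(1/n)$. By (1), the acceptance rate is at least $h(1/n)\,b(\Sigma)$.

A rival with marginal $d\in\mathcal C$ has average rate at most $\mathbb E\sum_i\min(p(i),nd(i))$. This is at most $\mathbb E\,b(\Sigma)$ by the choice of $q^\circ$. ∎

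### Proof of Theorem 9

We use two published results.

- **Håstad [20].** For every $\delta>0$, it is NP-hard to decide whether a system of three-variable equations modulo 2 has an assignment satisfying a $1-\delta$ fraction, or none satisfying more than $2/3$.
- **Raz [21].** If a two-prover game has bounded answer size and value at most a constant below 1, its $r$-fold repetition has value at most $s_r$. Here $s_r\to0$, uniformly over such games.

*Three classes of variables.* Make copies $v_i^1,v_i^2,v_i^3$ of each variable, and add two variables $y^2,y^3$. The superscript is the variable's class. Replace each equation $v_i+v_j+v_l=\beta$ by

$$v_i^1+v_j^2+v_l^3=\beta,\qquad v_j^1+v_j^2+y^3=0,\qquad v_l^1+y^2+v_l^3=0.$$

Each new equation contains one variable of each class. In the Yes case, equal copies and $y^2=y^3=0$ satisfy a $1-\delta$ fraction.

If all three new equations hold, the assignment $v=v^1+y^2+y^3$ satisfies the original equation. So in the No case, every assignment violates at least $1/9$ of the new equations.

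*The game.* Draw a uniform $r$-tuple $u$ of new equations. Form $w$ by choosing a uniform variable from each of them. A label of $u$ gives a satisfying assignment to each of its $r$ equations separately. A label of $w$ is an element of $\{0,1\}^r$.

The labels must agree under the restriction map $f_{uw}$, whose fibers all have size $2^r$. In the No case the game has value at most $26/27$ for $r=1$, and hence at most $s_r$ in general.

*The targets.* The tokens are the pairs $(u,a)$ with $a$ a label of $u$. Let $n$ be the number of tuples $u$.

To form a context, draw $w$, then draw $u_1,\dots,u_k$ independently given $w$, and draw a uniform function $z:\{0,1\}^r\to\{1,\dots,k\}$. Each $u_j$ is marginally uniform.

To sample from the target $p$, draw a uniform $\gamma\in\{0,1\}^r$ and set $j=z(\gamma)$. Then output $(u_j,a)$ with $a$ uniform on $f_{u_jw}^{-1}(\gamma)$. For constant $k$ and $r$, the construction has polynomial size.

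*Yes case.* Fix an assignment satisfying a $1-\delta$ fraction of the new equations. Call $u$ good if all its equations are satisfied.

Independently in each of the $r$ coordinates, choose uniform bits $t_1,t_2,t_3$ with even sum, and add $t_c$ to every variable of class $c$. This preserves every equation. It gives a label $\gamma_w$ to each $w$ and a label $a_u$ to each good $u$, with $f_{uw}(a_u)=\gamma_w$. Moreover, $a_u$ is uniform over all labels of $u$. Give the other tuples arbitrary labels, and draft the $n$ tokens $(u,a_u)$.

With probability at least $1-kr\delta$, all of $u_1,\dots,u_k$ are good. In such a context $\gamma_w$ is uniform, and given $\gamma_w$, each $a_{u_j}$ is uniform on the corresponding fiber. Thus the draft $(u_j,a_{u_j})$ with $j=z(\gamma_w)$ has distribution exactly $p$. Hence $\mathbb E\,\alpha^*\ge1-kr\delta$.

*No case.* Let $S$ be a set of at most $Cn$ tokens. Put $S_u=\{a:(u,a)\in S\}$ and $F_j=f_{u_jw}(S_{u_j})$. Then $\mathbb E|S_{u_j}|\le C$. For any $T>0$, Markov's inequality shows that some $|S_{u_j}|$ exceeds $T$ with probability at most $kC/T$.

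Fix $j\ne j'$, and let $\tau$ be the probability that $S_{u_j}$ and $S_{u_{j'}}$ both have size at most $T$ while $F_j$ meets $F_{j'}$. Consider the following strategy.

- The first prover answers a uniform element of $S_u$.
- The second prover draws its own $u'$ given $w$, and answers the restriction of a uniform element of $S_{u'}$.

Empty sets are answered arbitrarily. The provers win with probability at least $\tau/T^2$, so $\tau\le T^2s_r$. The sets $F_1,\dots,F_k$ are therefore disjoint except with probability $kC/T+k^2T^2s_r$.

The set $S$ misses the support of $p$ exactly when $z(\gamma)\ne j$ for all $j$ and all $\gamma\in F_j$. For disjoint sets this has probability

$$(1-1/k)^{\sum_j|F_j|}\ge(1-1/k)^{\sum_j|S_{u_j}|}.$$

By Jensen's inequality, $S$ misses the support with overall probability at least

$$(1-1/k)^{kC}-kC/T-k^2T^2s_r.$$

Choose $k$, then $T$, then $r$, so that this is at least $e^{-C}-\eta$. Finally choose $\delta\le\eta/(kr)$. ∎
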